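# Tight Hardness of Multi-Resource VNF Deployment with a Constant Number of Resource Types

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deploying virtualized network functions (VNFs) in a heterogeneous cloud is a minimum-cost assignment problem with $d$ capacity constraints per platform. Known algorithms approximate the cost while overbooking the capacities by a factor $O(\log d/\log\log d)$. The known lower bounds that grow with $d$ need $d$ to be part of the input. In this article, we prove that for every sufficiently large constant $d$ and every constant $\alpha\ge1$, it is NP-hard to approximate the cost within $\alpha$ while overbooking by less than $c\log d/\log\log d$, where $c>0$ is absolute. The same bound holds without costs. For large fixed $d$, this determines up to an absolute constant the approximability of vector scheduling on unrelated machines, and also the integrality gap of its configuration LP. The proof combines a Borsuk–Ulam type obstruction, a reverse Hölder inequality, and a hardness theorem for removing the obstruction from a complex of bounded degree.

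**Index Terms**—Network function virtualization, generalized assignment, vector scheduling, hardness of approximation

## 1 Introduction

A virtualized firewall or router needs CPU, memory, bandwidth and other resources at once. In a heterogeneous cloud, its demands and its price also depend on the platform that hosts it. Zheng *et al.* [1] formulated this as the multi-resource VNF deployment problem (MVDP). Their algorithm attains the optimal cost and overbooks each of the $d$ resources by a factor of at most $d+1$. The rounding of Harris and Srinivasan [3] lowers this factor to $O(\log d/\log\log d)$ at a constant loss in cost.

The number of resource types is a property of the hardware and does not grow with the cloud. Existing lower bounds say little about this regime. The known superconstant hardness results [5], [6] use identical platforms and let $d$ grow with the input. For identical platforms this is unavoidable, because fixed $d$ admits an approximation scheme [5]. For heterogeneous platforms and fixed $d$, we found no published lower bound that grows with $d$. In particular, an algorithm with running time $n^{f(d)}$ and overbooking factor 10 had not been ruled out.

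In this paper, we show that the factor $\log d/\log\log d$ is necessary even when $d$ is a large constant. We make three contributions.

First, we prove NP-hardness of overbooking below $c\log d/\log\log d$, even if any constant loss in cost is allowed (Theorem 1). The result is asymptotic in $d$ and gives nothing new for small values such as $d=2$.

Second, we turn a topological obstruction into an overload of $t$ using only $t^{O(t)}$ resource types. A direct encoding would use $t^{\Theta(t^2)}$ types and lose a square root. The saving comes from a reverse Hölder inequality whose exponent does not depend on the number of functions (Lemma 1). It also gives an unconditional tight gap for the configuration LP.

Third, we prove that it is NP-hard to tell whether the obstruction can be removed cheaply, even in complexes of bounded degree (Theorem 2).

## 2 Related Work

For $d=1$, Shmoys and Tardos [2] attain the optimal cost with overbooking factor 2, and Lenstra *et al.* [4] show that factors below $3/2$ are NP-hard. For fixed $d$ and no costs, approximation schemes exist for identical machines [5], for constantly many machine types [7], and for constantly many machines, even with time intervals [8]. Hard instances must therefore use many platform types. Im *et al.* [9] give tight bounds in the online setting.

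The closest work is by Sandeep [6]. He proves $(\log d)^{1-\epsilon}$ hardness for vector scheduling when $d$ is part of the input, assuming that NP has no zero-error quasi-polynomial algorithms. His result for constant $d$ concerns the number of bins in vector bin packing, which is a different objective. Ayyadevara *et al.* [10] study unrelated machines whose loads are general symmetric norms. They obtain $\log^{\Omega(1)}n$ hardness under a quasi-polynomial assumption and an $\Omega(\sqrt{\log n})$ configuration LP gap.

Several of our tools are borrowed. We reduce from Label Cover [11]–[13]. Our sparse random tests follow Håstad's use of noise [14], and our masking step is a multilinear form of self-correction [15]. Lemma 6 is a spreadness argument of the kind used for sunflowers [16]. Borsuk–Ulam methods have been used for the hardness of coloring [17], [18]. Lemma 4 is an easy case of a phenomenon studied by Stolz [19] and Meyer [20]. Lemma 1 is in the tradition of reverse hypercontractivity [21].

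## 3 An Optimization Framework

### 3.1 A Heterogeneous Cloud Model

There is a set $M$ of platforms and a set $J$ of VNFs. Placing VNF $j$ on platform $i$ costs $c_{ij}\ge0$ and consumes $r^\ell_{ij}\ge0$ units of resource $\ell\in[d]$, whose capacity is $R_i^\ell$. This is the offline model of [1] with the flow index suppressed. Table 1 lists the notation shared between sections. Other symbols are local to their sections.

**TABLE 1. Key Notations**

| Symbol | Meaning |
|---|---|
| $q$ | A prime, $q\ge5$, of order $\log d/\log\log d$ |
| $D,\ t,\ \omega$ | $(q-1)/2,\ (q+1)/2,\ e^{2\pi\sqrt{-1}/q}$ |
| $\tilde K\to K$ | A simplicial complex with a $\mathbb Z_q$-covering |
| $P=Y^D$ | The space that carries the obstruction |

### 3.2 Problem Formulation

A *deployment* is a vector $x\in\{0,1\}^{M\times J}$ with $\sum_i x_{ij}=1$ for all $j$. MVDP asks for a deployment that solves

$$\text{minimize }\sum_{i,j}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_j r^\ell_{ij}x_{ij}\le R_i^\ell\quad\forall i,\ell. \tag{1}$$

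The *overbooking factor* of a deployment is its largest ratio of load to capacity. On a feasible instance, an $(\alpha,\beta)$-approximation returns cost at most $\alpha\cdot OPT$ and overbooking factor at most $\beta$. Minimizing the overbooking factor without costs is *vector scheduling on unrelated machines*. In the *configuration LP*, each platform picks a distribution over sets of VNFs that fit on it, and each VNF must be covered with total probability one.

### 3.3 Hardness Analysis

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ such that, for every fixed $d\ge d_0$ and fixed $\alpha\ge1$, it is NP-hard to distinguish the following cases for feasible MVDP instances with $d$ resource types.*

- *Yes: some feasible deployment has cost at most 1.*
- *No: every deployment of cost at most $\alpha$ has overbooking factor greater than $c\log d/\log\log d$.*

**Corollary 1.** *For every fixed $d\ge d_0$, vector scheduling on unrelated machines is NP-hard to approximate within $c\log d/\log\log d$. Unconditionally, its configuration LP has integrality gap $\Theta(\log d/\log\log d)$.*

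The matching upper bound is known. Suppose that demands lie in $[0,1]$ and a fractional deployment has all loads at most a constant. Harris and Srinivasan [3] round it, in randomized polynomial time, to a deployment with loads $O(\log d/\log\log d)$.

Costs are handled by filtering [22]. Solve the relaxation of (1) over the pairs that fit individually. For each VNF, discard the platforms costing more than $\alpha$ times its fractional cost, and rescale by at most $\alpha/(\alpha-1)$. Rounding now gives an $(\alpha,O_\alpha(\log d/\log\log d))$-approximation for every $\alpha>1$. By Theorem 1, this order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We prove Theorem 1 through an intermediate problem. A *covered complex* is a finite simplicial complex $K$ of dimension at most $q-1$ with a principal $\mathbb Z_q$-covering $\tilde K\to K$. Above each simplex lie $q$ disjoint copies of it, called its *sheets*. We call $K$ *sparse* if each vertex lies in at most $q^{3q}$ simplices.

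Let $Y$ be a square whose boundary is wrapped $q$ times around a circle, and let $P=Y^D$. Fix a generator of $H^1(Y;\mathbb Z_q)$. The sum of its $D$ pullbacks defines a covering $\tilde P\to P$. We use two facts about $P$.

**(P1)** Let $\mathcal L$ be the complex line bundle associated with $\tilde P$ and the character $g\mapsto\omega^g$. Then $\mathcal E=\mathcal L\oplus\mathcal L^2\oplus\dots\oplus\mathcal L^D$ has nonzero Euler class.

Indeed, the Bockstein of our generator generates $H^2(Y;\mathbb Z)=\mathbb Z_q$. So modulo $q$ we have $c_1(\mathcal L)=e_1+\dots+e_D$, where $e_s$ generates $H^2$ of the $s$th factor and $e_s^2=0$. The Euler class is $D!\,c_1(\mathcal L)^D=(D!)^2e_1\cdots e_D$, which is nonzero by the Künneth formula.

**(P2)** Triangulate $Y$ by a fine square grid with diagonals, and give $P$ the ordered product triangulation. Then $P$ is sparse and pure of dimension $q-1$, however fine the grid. Measure distance in $P$ by the maximum of the $D$ graph distances. Cut the grid into squares of side $R$, and call a product of $D$ such squares a *block*. A ball of radius $R$ meets at most $h$ blocks, where $h$ depends only on $q$. This holds because a ball of radius $R$ in $Y$ is covered by $q$ squares of side $O(R)$.

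A subcomplex $K'\subseteq K$ is *listable* if one can choose at most four lifts of each vertex so that every simplex of $K'$ has a sheet consisting of chosen lifts. It is *obstructed* if some continuous map $P\to K'$ pulls $\tilde K$ back to $\tilde P$.

**Theorem 2.** *Fix a prime $q\ge5$ and $\alpha\ge1$. Given a sparse covered complex with nonnegative rational weights on its simplices, it is NP-hard to distinguish the following cases.*

- *Yes: the simplices outside some listable subcomplex have total weight at most 1.*
- *No: for every set of simplices of total weight at most $\alpha$, some obstructed subcomplex contains none of them.*

Sections 4 and 5 derive Theorem 1 from Theorem 2. Section 6 proves Theorem 2.

## 4 A Reverse Hölder Inequality

Call a distribution $p$ on a finite set $\Omega$ *flat* if $p(v)\le6/|\Omega|$ for all $v$. Put $r=200$.

**Lemma 1.** *For every $t\ge3$ and finite $\Omega$, there is a distribution $Q$ on $\Omega^t$ such that, for all flat $p$ and all $f_1,\dots,f_t:\Omega\to[0,\infty)$,*

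$$\mathbb E_{U\sim Q}\prod_{\ell}f_\ell(U_\ell)\ \ge\ t^{-O(1)}|\Omega|^{-1}\prod_\ell\big(\mathbb E_pf_\ell^{1/r}\big)^r. \tag{2}$$

**Proof.** Let $n=\lceil15000\ln t\rceil$, $\eta=1/120$, and $w_k=1/(k(k+1))$ for $k\ge1$. A *table* $\theta$ consists of points $u_1,\dots,u_n\in\Omega$, a finite set $S$ of positive integers, points $(v_k)_{k\in S}$, and a point $v_*$. It defines two probability measures,

$$\rho'=\sum_{k\in S}w_k\delta_{v_k}+\Big(\sum_{k\notin S}w_k\Big)\delta_{v_*},\qquad
\rho=\frac1t\,\mathrm{Unif}+\Big(1-\frac1t\Big)\Big(\frac{1-\eta}n\sum_i\delta_{u_i}+\eta\rho'\Big).$$

To sample from $Q$, include each $k$ in $S$ independently with probability $(k+1)^{-2}$, and choose all points uniformly. Then draw $U_1,\dots,U_t$ independently from $\rho$. A given table has probability at least $\frac12|\Omega|^{-n-|S|-1}\prod_{k\in S}(k+1)^{-2}$.

*A second law on tables.* By scaling, assume that $f_\ell=h_\ell^r$ and $\mathbb E_ph_\ell=1$. Draw all $u_i$ and an infinite sequence $v_1,v_2,\dots$ independently from $p$. Each $\ell$ *requests* at most one index $\kappa_\ell$, by a rule given below that depends only on the sequence. Let $S$ be the set of requests. Let $v_*=v_k$, where $k\notin S$ is drawn with probability proportional to $w_k$. Under this law $\mathbb E\rho'=p$, and a given table has probability at most $(6/|\Omega|)^{n+|S|}$.

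Changing measure and applying Jensen's inequality, we see that the logarithm of the left side of (2) is at least

$$\sum_\ell\mathbb EZ_\ell-\ln(2\cdot6^n|\Omega|),\qquad Z_\ell=\ln\rho(f_\ell)-\mathbf 1[\ell\text{ requests}]\ln\big(6(\kappa_\ell+1)^2\big).$$

It suffices to show that $\mathbb EZ_\ell\ge-O(\ln t/t)$. We drop the index $\ell$.

*The request rule.* Let $\tau=\mathbb E_p(h-4)_+$. If $\tau=0$, make no request. Otherwise, since $\tau\le\sum_{j\ge2}2^jp(h\ge2^j)$, some $B=2^j\ge4$ satisfies $p(h\ge B)\ge2\tau/B^2$. Let $\kappa$ be the first index with $h(v_\kappa)\ge B$. If $\kappa$ is requested, then

$$Z\ge r\ln B-4\ln(\kappa+1)-\ln1440. \tag{3}$$

For $\kappa\le8B^2$, the right side is at least $(r-16)\ln4-\ln1440\ge r\ln2+r/2$.

If $\tau\ge1/16$, always request $\kappa$. Then $\mathbb E\kappa\le8B^2$, so (3) and Jensen's inequality give $\mathbb EZ\ge0$.

If $\tau<1/16$, request $\kappa$ only when $\kappa\le8B^2$. This has probability at least $1-e^{-16\tau}\ge8\tau$. Put $g=\min(h,2)^4$. The quantity $\frac r4\ln\rho(g)$ is at most $\ln\rho(f)$ and at most $r\ln2$. Hence

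$$\mathbb EZ\ge\tfrac r4\,\mathbb E\ln\rho(g)+4r\tau. \tag{4}$$

*Estimating $\mathbb E\ln\rho(g)$.* Write $g=1+4(\min(h,4)-1)+\phi$. For $h\le2$ we have $\phi=(h-1)^2(h^2+2h+3)$, and for $h>2$ we have $3\le\phi\le11$. Thus $0\le\phi\le11$ and $(g-1)^2\le75\phi$ everywhere. With $\Phi=\mathbb E_p\phi$, the mean $m=\mathbb E_pg=1-4\tau+\Phi$ satisfies

$$m\ge3/4,\qquad \ln m\ge\ln(1-4\tau)+\ln(1+\Phi)\ge-8\tau+\Phi/12.$$

Let $X=\frac{1-\eta}n\sum_ig(u_i)+\eta\rho'(g)$. Its two parts are independent and $\mathbb E\rho'=p$. Therefore $\mathbb EX=m$ and $\operatorname{Var}X\le(1/n+\eta^2)\,75\Phi\le\Phi/96$. For $x\ge1/4$, Taylor's theorem gives

$$\ln x\ge\ln m+(x-m)/m-8(x-m)^2.$$

For $x<1/4$ the right side is below 3. By Hoeffding's inequality, $\Pr[X<1/4]\le e^{-n/2048}\le1/t$. Finally, $\rho(g)\ge(1-1/t)X$ always, and $\rho(g)\ge m/(6t)$ by flatness. Together these give $\mathbb E\ln\rho(g)\ge-8\tau-O(\ln t/t)$. Substituting in (4) completes the proof. □

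From now on, $t=(q+1)/2$.

**Lemma 2.** *Let $|\Omega|=6q^3$. There is a family $\mathcal F\subseteq(\Omega^q)^t$ of size $q^{O(q)}$ with the following property. If $p$ is a product of $q$ flat distributions and $A_1,\dots,A_t\subseteq\Omega^q$ satisfy $p(A_\ell)\ge1/(5q)$, then $\mathcal F$ meets $A_1\times\dots\times A_t$.*

**Proof.** Applying (2) to one coordinate at a time gives

$$Q^{\otimes q}(A_1\times\dots\times A_t)\ge q^{-O(q)}\prod_\ell p(A_\ell)^r\ge q^{-O(q)}.$$

There are at most $2^{t|\Omega|^q}$ tuples of sets. By a union bound, $q^{O(q)}$ independent samples from $Q^{\otimes q}$ meet all the relevant products with positive probability. □

The family $\mathcal F$ depends only on $q$, so a reduction can store it as a constant.

## 5 From Covered Complexes to Deployments

Given a sparse weighted covered complex $K$, we build an MVDP instance in three steps.

*Step 1. Platforms.* For every vertex $y$ and every $c\in[3q^2]$, create a platform $(y,c)$ with all capacities 4. Its $q$ *ports* are the pairs $(\tilde y,c)$, where $\tilde y$ is a lift of $y$. Add one *backup* platform on which all demands are zero.

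*Step 2. VNFs.* A VNF is a set of $q$ ports on distinct platforms, such that the underlying vertices form a simplex $F$ and each sheet over $F$ contains exactly one of the ports. We call $F$ its *support*. A simplex supports at most $N=(3q^3)^q$ VNFs.

The VNF costs $\mathrm{weight}(F)/N$ on the backup and nothing elsewhere. When placed on one of its own $q$ platforms, it *uses* the corresponding port. On every other non-backup platform it demands $q$ units of a reserved resource.

*Step 3. Resources.* Let $\Omega=[2q]\times[3q^2]$. For a platform $i=(y,c)$, consider every choice of

- a simplex $F\ni y$ and a sequence $y_1,\dots,y_{2q}$ of its vertices,
- distinct sheets $\theta_1,\dots,\theta_t$ over $F$, and
- a tuple in $\mathcal F$.

Number the sheets over $F$ by $[q]$. A string in $\Omega^q$ then selects one port in each sheet, with entry $(a,c')$ selecting the platform $(y_a,c')$. In the $\ell$th string of the tuple, replace the port in sheet $\theta_\ell$ by that of $i$. If all $t$ results are VNFs, create a resource on $i$. These VNFs demand one unit of it, and all others demand none.

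Resource indices are reused across platforms. Since $K$ is sparse, $q^{C_1q}$ resource types suffice, for an absolute constant $C_1$.

**Lemma 3.** *Let $K'$ be a subcomplex of $K$.*

*(a) If $K'$ is listable, some feasible deployment sends no VNF supported in $K'$ to the backup.*

*(b) If $K'$ is obstructed, every deployment that sends no VNF supported in $K'$ to the backup has a load of at least $t$.*

**Proof.** (a) Let each such VNF use its port in a sheet consisting of chosen lifts, and send the other VNFs to the backup. At most four ports of any platform are used. The $t$ VNFs demanding a resource of that platform have distinct ports on it, so the load is at most 4.

(b) We may assume that the reserved resource is unused. Let $\psi:P\to K'$ be the given map. For $x\in P$, let $F(x)$ be the smallest simplex containing $\psi(x)$. For a port $\lambda$, let $w_x(\lambda)$ be the barycentric coordinate of its underlying vertex in $\psi(x)$, divided by $3q^2$. Each sheet over $F(x)$ has total $w_x$-weight 1.

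Let $u\in[-1,2]^{\text{ports}}$, and let $u'(\lambda)$ be $u(\lambda)$ clipped to $[0,w_x(\lambda)]$. For a sheet $\theta$ over $F(x)$, write $u'(\theta)$ for the sum over its ports. For $\lambda$ in $\theta$, define

$$\Delta(\theta)=\big(\tfrac12-u'(\theta)\big)_+,\qquad p(\lambda)=\frac{u'(\lambda)+\Delta(\theta)w_x(\lambda)}{u'(\theta)+\Delta(\theta)}.$$

Put $p=0$ on all other ports. Then $p$ is a distribution on each sheet, $p\le3w_x$, and $p$ is continuous in $(x,u)$. Define also

$$V(\lambda)=\sum_{\text{VNFs }z\text{ using }\lambda}\ \prod_{\lambda'\in z\setminus\lambda}p(\lambda'),\qquad
G(\lambda)=w_x(\lambda)\min\{1,(2-5qV(\lambda))_+\}.$$

We claim that at some $(x,u)$ we have $u=G$ and all $q$ values $\Delta(\theta)$ are equal.

A lift $\tilde x\in\tilde P$ selects a sheet, so $\Delta$ is a continuous function of $(\tilde x,u)$. For $\nu\in[D]$, the Fourier coefficient $\sum_g\omega^{-\nu g}\Delta(g\tilde x,u)$ is a section of $\mathcal L^\nu$. Together with $u-G$, these coefficients form a section of $\mathcal E\oplus\mathbb R^{\text{ports}}$ over $P\times[-1,2]^{\text{ports}}$.

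Because $0\le G\le1$, the linear homotopy from this section to $(0,u)$ has no zero with $u$ on the boundary of the cube. The relative Euler class is therefore the product of $e(\mathcal E)$ with the relative generator of the cube. It is nonzero by (P1), so the section has a zero. Since $\Delta$ is real, all its nontrivial Fourier coefficients vanish there. This proves the claim.

At this point $(x,u)$, draw one port from each sheet independently according to $p$. Each port has probability at most $q^{-2}$. The platforms are therefore distinct with probability at least $1/2$, which gives $\sum_\lambda p(\lambda)V(\lambda)\ge1/2$.

If $\Delta\equiv0$, then $p$ is supported on ports with $V<2/(5q)$, and this sum is at most $2/5$. So $\Delta>0$ on every sheet. Call a port *busy* if $V>1/(5q)$. Ports that are not busy have $u'=w_x$, so busy ports have $w_x$-weight above $1/2$ in every sheet. By averaging, some platform $i$ on $F(x)$ has busy ports in $t$ sheets $\theta_1,\dots,\theta_t$.

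List each vertex of $F(x)$ with barycentric coordinate $b$ exactly $\lceil qb\rceil$ times, and pad the list to length $2q$. Spreading $p$ evenly over the repetitions gives $q$ distributions on $\Omega$, each bounded by $q^{-3}=6/|\Omega|$.

Let $A_\ell$ consist of the strings that, after the replacement in sheet $\theta_\ell$, give a VNF placed on $i$. The measure of $A_\ell$ is the value of $V$ at a busy port. By Lemma 2, some resource of $i$ has all its $t$ VNFs placed on $i$. □

**Proof of Theorem 1 and Corollary 1, given Theorem 2.** Let $q$ be the largest prime with $q^{C_1q}\le d$, so that $q=\Theta(\log d/\log\log d)$. Apply Theorem 2 with $\alpha N$ in place of $\alpha$, and build the instance above. It is feasible because of the backup.

In the Yes case, Lemma 3(a) gives cost at most 1. In the No case, take a deployment of cost at most $\alpha$. The supports of its backup VNFs have total weight at most $\alpha N$. Lemma 3(b) then gives overbooking factor at least $t/4>q/8$.

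To remove costs, take $\alpha=q$ and treat the cost as a resource of capacity 1 on the backup.

For the integrality gap, take $K=P$ and delete the backup. The VNFs containing a given port put load at most 1 on its platform. Give each of these sets probability $1/q$. Every VNF is then covered exactly once, while every deployment has a load of at least $t$. The upper bound on the gap follows from [3]. □

## 6 Hardness of Removing the Obstruction

We now prove Theorem 2. In this section, $C$ denotes numbers that depend only on $q$, and $\delta$ is the coboundary operator.

We use the following consequence of the PCP and parallel repetition theorems [11]–[13]. There is an absolute integer $c_0$ such that, for every fixed $\eta\in(0,1/2]$, the following problem is NP-hard. The input is a biregular Label Cover instance with left alphabet $\Sigma$, right alphabet $\Sigma'$, and surjective projections $\Sigma\to\Sigma'$. Alphabets and degrees are at most $\eta^{-c_0}$. In the Yes case it is satisfiable. In the No case its $j$-fold product has value at most $\eta^j$ for every $j\ge1$.

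Take $h$ from (P2). Let $\varepsilon$ be the reciprocal of an integer that is large in terms of $q$ and $\alpha$. Set

$$k=c_0hq^2,\qquad p=\varepsilon^h,\qquad \eta=p^q,\qquad \Lambda=\eta^{-c_0}.$$

We work with the $k$-fold product instance, whose labels lie in $\Sigma^k$ and $\Sigma'^k$.

### 6.1 The Construction

*Step 1. Views.* Fix a palette of $q^{3q}$ colors, enough to properly color the vertices of any triangulation in (P2). A *view* consists of the following data.

- A nonempty set $U$ of at most $q$ colors.
- An antisymmetric $g:U^2\to\mathbb Z_{q^2}$ that is a cocycle modulo $q$.
- For each $s\in[D]$ and $u\in U$, a *site*, which is a vertex of the product instance. For each $s$, all sites are endpoints of a common edge.
- For each $s$, an antisymmetric array $f_s(u,u')$ of $\mathbb F_q$-valued functions. An entry is a function on $\Sigma^k$ if one of its two sites is a left vertex, and on $\Sigma'^k$ otherwise.

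Views are ordered by restriction to subsets of colors.

*Step 2. Random Views.* Choose independent uniform edges $e=(a_s,b_s)_{s\in[D]}$. For $s\in[D]$, $j\in[k]$ and $\iota\in[h]$, choose $N_{s,j,\iota}\subseteq\Sigma$ by including each symbol independently with probability $\varepsilon$. For each $(s,j)$, draw $\rho$ independent uniform vectors from each of the following subspaces of $\mathbb F_q^\Sigma$:

- the whole space (*left vectors*);
- the functions that factor through the $j$th projection of $(a_s,b_s)$ (*right vectors*);
- for each $\iota$, the functions supported on $N_{s,j,\iota}$ (*sparse vectors*).

The all-ones vector $\mathbf 1$ counts as one more right vector. The number $\rho$ depends only on $q$ and is fixed in Lemma 7. A *monomial* for $s$ is a formal tensor product of $k$ of these vectors, one for each $j$.

A *template* specifies a set $U$ of $q$ colors, the function $g$, and a set $I\subseteq[D]$. It also specifies whether each site is $a_s$ or $b_s$, and gives each $f_s(u,u')$ as a formal combination of monomials. We require two conditions.

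**(T1)** For $s\in I$, all sites are $a_s$ and no right vector occurs. For $s\notin I$, no sparse vector occurs, and if some site is $b_s$, only right vectors occur.

**(T2)** After identifying $\mathbf 1^{\otimes k}$ with the constant 1, the formal expression $\delta g+q\sum_s\delta f_s$ over $\mathbb Z_{q^2}$ contains only monomials all of whose factors are sparse.

There are at most $C$ templates, and each outputs a random view. Let $\mu(c)$ be the sum over all templates of the probability of outputting $c$. Call $c$ *full* if $\mu(c)>0$. Let $\mathcal W$ be the poset of all restrictions of full views.

A *potential* of a view is a function $U\to\mathbb Z_q$ whose differences are $g\bmod q$. Pairs of a view and a potential define a $\mathbb Z_q$-covering of the order complex $|\mathcal W|$.

*Step 3. Reducing the Degree.* A full view above a given view is determined by a template, by edges incident to known sites, and by $C$ vectors in $\mathbb F_q^\Sigma$. So each view is comparable with at most $2^{C\Lambda}$ others. Greedily give each view a binary name of length $L=\lceil C\Lambda\rceil$, so that distinct views comparable with a common view have distinct names.

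Take the complete binary tree of depth $L$. For each view $c$, hang a new path of length $L$ from the leaf bearing its name. Let $T_c$ be the path from the root to the tip of this new path.

For each maximal chain $c_1<\dots<c_q$, take the points of $T_{c_1}\times\dots\times T_{c_q}$ that have at least one coordinate at a tip. Let $K$ be the union of these sets inside the $q$th power of the tree. Triangulate its cubes in the standard way, with tree edges oriented away from the root. The *tile* of a full view $c$ is the subcomplex arising from chains that end at $c$. A tile has at most $CL^{q-1}$ simplices.

The complex $K$ is sparse. Consider a maximal cube at a given vertex. It fixes some coordinate $i$ at a tip, which determines $c_i$. Every other coordinate moves in the union of the paths $T_c$ with $c$ comparable to $c_i$. This union has degree at most 3, because those views have distinct names. The vertex thus lies in at most $q\,3^{q-1}(q-1)!\,2^q\le q^{3q}$ simplices.

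Map $K$ to $|\mathcal W|$ by giving $c_i$ a barycentric weight proportional to $(\mathrm{depth}_i-L)_+$. This is well defined, since a coordinate deeper than $L$ determines its view. Pull the covering back along this map. Explicitly, the sheets over a simplex are the potentials of any view at whose tip one of its coordinates is fixed.

Finally, give each simplex the total $\mu$-weight of the full views whose tiles contain it. For fixed $q$ and $\varepsilon$, the construction takes polynomial time.

### 6.2 Completeness

**Lemma 4.** *Let $E$ be a finite free $\mathbb Z_{q^2}$-complex of dimension at most $q-1$. There is a continuous map $\zeta:E\to S^3\subset\mathbb C^2$ with $\zeta(gx)=\omega^g\zeta(x)$.*

**Proof.** It suffices to find a section of the associated $S^3$-bundle over the $(q-1)$-skeleton of $B\mathbb Z_{q^2}$. The obstructions lie in $H^{j+1}(B\mathbb Z_{q^2};\pi_j(S^3))$. For $j=3$ the obstruction is the Euler class $(qu)^2$, where $u$ generates $H^2$. It vanishes because $H^4=\mathbb Z_{q^2}$. For $3<j<2q$, Serre's theorem [23] states that $\pi_j(S^3)$ is finite and has no $q$-torsion. The remaining obstruction groups are therefore zero. □

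**Lemma 5.** *In the Yes case, the simplices outside some listable subcomplex have total weight at most $C\varepsilon$.*

**Proof.** Fix a satisfying labeling. In each view, evaluate every entry of $f_s$ at the label of its site, taking the left site if there is one. This gives a cochain $\hat g=g+q\sum_sf_s$ with values in $\mathbb Z_{q^2}$, compatible with restriction. Call the view *valid* if $\hat g$ is a cocycle.

By (T2), a template outputs an invalid view only if, for some $s$, the label $\sigma$ of $a_s$ satisfies $\sigma_j\in\bigcup_\iota N_{s,j,\iota}$ for all $j$. The invalid full views therefore have $\mu$-weight at most $C\varepsilon^k$. Let $K'$ be the union of the tiles of valid full views. The weight outside $K'$ is at most

$$C\varepsilon^kL^{q-1}\le C\varepsilon^{k-c_0hq(q-1)}\le C\varepsilon.$$

Let $E$ have as vertices the pairs of a color and an element of $\mathbb Z_{q^2}$. Its simplices are the sets of at most $q$ vertices with distinct colors. This complex depends only on $q$. Take $\zeta$ from Lemma 4.

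A potential of a valid view lifts to a function $U\to\mathbb Z_{q^2}$ with differences $\hat g$, which is a simplex of $E$. The lift is unique up to translation by a multiple of $q$, and $\zeta$ is invariant under these translations. Send each such pair of a view and a potential to the barycenter of its lift, extend linearly along chains, and apply $\zeta$. This defines an equivariant map $(\zeta_1,\zeta_2):\tilde K'\to S^3$.

Barycentric weights vary by $O(q/L)$ on a simplex of $K$. The oscillation of this map on each sheet therefore tends to zero with $\varepsilon$.

Choose a lift of a vertex if, for some $\nu\in\{1,2\}$, it has $|\zeta_\nu|>1/2$ and $|\arg\zeta_\nu|<2\pi/q$. At most four lifts of any vertex are chosen. Every vertex has a lift with $|\zeta_\nu|\ge1/\sqrt2$ and $|\arg\zeta_\nu|\le\pi/q$ for some $\nu$. For small $\varepsilon$, every sheet through that lift consists of chosen vertices. □

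### 6.3 Soundness

Assume the No case. We show that there is $\gamma>0$, depending only on $q$, with the following property.

$(*)$ *If $B$ is a set of full views with $\mu(B)\le\gamma$, the tiles of the remaining full views form an obstructed subcomplex.*

The idea is to decorate $P$ so that each maximal simplex displays a view outside $B$. Let $\gamma_0\in(0,1)$ be a constant depending only on $q$, to be fixed in Step 4. Put $\gamma=\gamma_0^2\,4^{-kD}/3$.

*Step 1. Finding Labels That Avoid $B$.* Call a pair $(T,e)$ of a template and edges *clean* if, given $e$, the output of $T$ lies in $B$ with probability below $\gamma_0^2\,2^{-kD}$.

For $\sigma\in\Sigma^{I\times[k]}$, let $H_\sigma$ be the event that $\sigma_{s,j}\in N_{s,j,\iota}$ for all $s\in I$ and all $j,\iota$. Call $\sigma$ *heavy* for $(T,e)$ if, given $e$ and $H_\sigma$, the output lies in $B$ with probability above $\gamma_0$.

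**Lemma 6.** *For each clean pair there are sets $\mathcal C_A\subseteq\Sigma^A$, indexed by nonempty $A\subseteq I\times[k]$, with $|\mathcal C_A|\le p^{-|A|}$, such that every heavy $\sigma$ has $\sigma_A\in\mathcal C_A$ for some $A$.*

**Proof.** Let $n=k|I|$ and $m=p^{-n}$. Pick heavy points one at a time. A nonempty partial assignment on $A$ is *saturated* once $mp^{|A|}$ picked points extend it. Never pick a point that extends a saturated assignment. If the process stops before $m$ picks, the saturated assignments are the required sets.

Otherwise, let $Z$ be the average of $p^{-n}\mathbf 1[H_\sigma]$ over the $m$ picked points. Two independent picks agree on $A$ with probability at most $p^{|A|}$. Hence

$$\mathbb EZ^2=\mathbb E_{\sigma,\sigma'}\,p^{-|\{x:\sigma_x=\sigma'_x\}|}\le2^n.$$

Heaviness gives $\mathbb E[Z\mathbf 1_B]>\gamma_0$. By Cauchy–Schwarz, this contradicts cleanliness. □

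Break all ties lexicographically, and let $\mathcal C_A=\emptyset$ for pairs that are not clean. By (T1), these sets do not depend on $b_s$ when $s\in I$.

Independently for each $s$, choose a *star*: a uniform right vertex $b_s$ and $2^k$ independent uniform neighbors $a_{s,i}$. The stars give $2^{kD}$ edge tuples, each uniformly distributed. By Markov's inequality, with probability at least $2/3$ all these tuples are clean for all templates.

For nonempty $A'\subseteq[k]$, we define a list $\mathcal S(s,i,A')\subseteq\Sigma^{A'}$. Range over all templates, all edge tuples from the stars that use $a_{s,i}$, and all $A$ whose $s$th part is $A'$ and which satisfy $|A|\le D|A'|$. Collect the restrictions to $\{s\}\times A'$ of the members of $\mathcal C_A$. The list has size at most $Cp^{-D|A'|}$. Given the other stars, it depends only on $a_{s,i}$.

For $i\ne i'$, the projections of $\mathcal S(s,i,A')$ and $\mathcal S(s,i',A')$ to $\Sigma'^{A'}$ intersect with probability at most

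$$\big(Cp^{-D|A'|}\big)^2\eta^{|A'|}\le C^2p. \tag{5}$$

To see this, condition on the other stars and on all coordinates outside $A'$. Label a left vertex by a random member of its list for $i$. Label a right vertex by projecting a random member of the list for $i'$ at a random neighbor. This strategy for the $|A'|$-fold product succeeds with probability at least the intersection probability divided by the squared bound on the list size. That proves (5).

For small $\varepsilon$, we can therefore fix stars for which all pairs are clean and no such intersection occurs.

Consider a right label $\tau\in\Sigma'^k$ of $b_s$. For each of the $2^k-1$ sets $A'$, at most one index $i$ has $\tau_{A'}$ in the projection of $\mathcal S(s,i,A')$. So some index $i_s(\tau)$ has this property for no $A'$. Call the labels of $a_{s,i_s(\tau)}$ that project to $\tau$ *safe*. By Lemma 6, applied to a largest part of $A$, a tuple of safe labels is never heavy for the corresponding edges.

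*Step 2. Drawing Walls.* Fix $s$ and draw the following picture in the square. Mark an interior point $o$. Join to it the $q$ boundary points that lie over one point of the circle, using arcs that meet only at $o$. Each arc is oriented toward $o$ and carries $1\in\mathbb Z_{q^2}$.

Away from these arcs, draw a *right disk*. Inside it, draw disjoint *left disks*, one for each right label $\tau$. The disk of $\tau$ belongs to $a_{s,i_s(\tau)}$. Inside it, draw disjoint *sparse disks*, one for each safe label $\sigma$ over $\tau$. Each sparse disk contains a smaller disk, its *hole*.

Now draw a planar tree of oriented *walls*, each carrying the indicator function of a product set of labels. The first wall leaves $o$ carrying the constant 1 and enters the right disk. There it splits into walls carrying the indicators of the labels $\tau$. The wall of $\tau$ enters its left disk and splits into the indicators of the labels $\sigma$ over $\tau$. Each of these ends at the center of its hole. Every branching is binary and splits a single factor of a product set.

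To compare these functions, let $\Gamma_j$ be the space of $\mathbb F_q$-valued functions on the consistent labelings of the $j$th factor of the star. Since projections are surjective, $\Gamma_j$ contains the right space $\mathbb F_q^{\Sigma'}$ and a left space $\mathbb F_q^\Sigma$ for each neighbor. Every wall carries a pure tensor in $\Gamma_1\otimes\dots\otimes\Gamma_k$.

Call the boundary of the square, the boundaries of the disks, and the nodes of the tree *features*. Choose the grid in general position with respect to all $D$ pictures. Make it so fine that each ball of radius $2^{k+2}$ meets at most one feature. If the ball meets a feature, it must meet only walls incident to that feature. Otherwise it must meet at most one wall.

Signed crossings with the arcs define a cochain $g_s$, and signed crossings with the walls define a tensor-valued cochain $f_s^0$. Their coboundaries vanish except at $o$ and at the centers of the holes. At $o$ we have $\delta g_s+q\,\delta f^0_s=0$. Pull both cochains back to $P$ through the $s$th coordinate. With a suitable sign convention, $g=\sum_sg_s$ defines $\tilde P$ modulo $q$.

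*Step 3. Masking.* The cochain $f_s^0$ reveals which wall is nearby, and we now hide this information. Use blocks of side $2^k$. For a vertex $v$ of $P$, define a subspace $\Gamma_j(v)\subseteq\Gamma_j$ by the innermost of the following regions that contains its $s$th coordinate.

| Region | $\Gamma_j(v)$ |
|---|---|
| Outside the right disk | Zero |
| Right disk | The right space |
| Left disk | The left space of the vertex it belongs to |
| Sparse disk of $\sigma$ | The functions in that left space supported on $N\cup\{\sigma_j\}$ |

Here $N\subseteq\Sigma$ is an $\varepsilon$-random set, chosen independently for each $s$, each $j$ and each block. The vertex $v$ uses the set of its own block.

For $0<\mathrm{dist}(u,v)\le2^{j-1}$, choose independent uniform linear maps $X^j_{v,u}:\Gamma_j\to\Gamma_j(v)$. Put $X^j_{v,v}=\mathrm{Id}-\sum_{u\ne v}X^j_{v,u}$. For a tensor-valued function $\varphi$ on vertices, let

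$$(\mathcal X_j\varphi)(v)=\sum_uX^j_{v,u}\,\varphi(u),$$

where the maps act on the $j$th tensor factor. Each $\mathcal X_j$ fixes constant functions.

Set $f_s=0$ on edges with an endpoint over a hole. On edges farther than $2^k$ from the right disk, where the operators act as the identity, keep $f_s=f_s^0$. Near any other edge, $f^0_s=\delta\varphi$ for a locally defined $\varphi$, and we set

$$f_s=\delta(\mathcal X_1\cdots\mathcal X_k\varphi).$$

This does not depend on the additive constant in $\varphi$.

The site of $v$ is $a_{s,i}$ if its $s$th coordinate is within distance $2^k+1$ of a left disk of $a_{s,i}$. Otherwise it is $b_s$. Do all this independently for each $s$, and properly color the vertices of $P$.

**Lemma 7.** *For a suitable $\rho$ depending only on $q$, the data on each maximal simplex of $P$ are distributed as the output of some template, conditioned on an edge tuple from the stars and on $H_\sigma$ for a tuple $\sigma$ of safe labels.*

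**Proof.** Fix $s$ and a vertex $v_0$ of the simplex, and consider the ball of radius $2^k$ around $v_0$. Put $s\in I$ if the ball meets a sparse disk, and let $\sigma_s$ be the label of that disk. Take the star edge of the nearby left disk, or any star edge if there is none.

The ball meets at most $h$ blocks. Their sets $N\cup\{\sigma_{s,j}\}$ have the law of the sets $N_{s,j,\iota}$ conditioned on $H_\sigma$. We condition on these sets.

If the simplex lies over a hole, then $f_s=0$ on it. If the ball misses the right disk, then $f_s=f_s^0$ consists of multiples of $\mathbf 1^{\otimes k}$, and $\delta g_s+q\,\delta f_s=0$. Both cases have the required form.

Otherwise, choose $\varphi$ on the ball with $\varphi(v_0)=0$. Its values lie in $E_1\otimes\dots\otimes E_k$, where $E_j$ is spanned by the $j$th factors of the nearby walls and $\dim E_j\le2$. By Step 2, one of two alternatives holds. Either $E_j\subseteq\Gamma_j(v)$ for every $v$ in the ball, or the ball meets the boundary of the right disk and $E_j$ is spanned by $\mathbf 1$.

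Let $\varphi_j=\mathcal X_j\cdots\mathcal X_k\varphi$, let $\varphi_{k+1}=\varphi$, and put $\Delta_j(v)=\varphi_j(v)-\varphi_j(v_0)$. For $\mathrm{dist}(v,v_0)\le2^{j-1}$,

$$\Delta_j(v)=\sum_{u\ne v_0}X^j_{v,u}\Delta_{j+1}(u)-\sum_{u\ne v_0}X^j_{v_0,u}\Delta_{j+1}(u). \tag{6}$$

Iterating (6) expresses each $\Delta_1(v)$ as a fixed linear combination of tensor products. The $j$th factor of each product is a vector $X^j_{v',u}z$, where $u\ne v_0$ and $z$ belongs to a fixed basis of $E_j$.

For $v'\ne v_0$, the map $X^j_{v',v_0}$ enters (6) only through $X^j_{v',v'}$. It makes $X^j_{v',v'}-\mathrm{Id}$ uniform and independent of all other maps that occur. The vectors $X^j_{v',u}z$ are therefore independent. Each is uniform in $\Gamma_j(v')$ or, in the second alternative, possibly $\mathbf 1$ plus such a vector. Their number is bounded in terms of $q$, which fixes $\rho$.

It remains to check the template conditions. If some site is $b_s$, the ball meets no left disk. If $s\in I$, the ball lies over a single left disk. This gives (T1).

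The formal expressions $\Delta_1(v')-\Delta_1(v)$ have zero coboundary. If some of them were replaced by zero because of a hole, the whole ball lies over a sparse disk, and every vector that occurs is sparse. This gives (T2). □

*Step 4. Avoiding $B$ Everywhere.* By Lemma 7 and Step 1, each maximal simplex displays a full view, which lies in $B$ with probability at most $\gamma_0$. This event depends only on choices made within distance $C$ of the simplex. It is thus mutually independent of all but at most $C_2$ of the other events, where $C_2$ depends only on $q$ and not on the grid.

Set $\gamma_0=1/(3(C_2+1))$. The Lovász Local Lemma [24] gives an outcome in which no maximal simplex displays a view in $B$.

Every face of $P$ now displays a view in $\mathcal W$. Take a point in the barycentric subdivision of $P$, with weights $\lambda_1,\dots,\lambda_q$ on a chain of faces that display $c_1<\dots<c_q$. Map it to the point of $K$ whose $i$th coordinate lies on $T_{c_i}$ at depth $2L\lambda_i/\max_j\lambda_j$.

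A coordinate with $\lambda_i=0$ is at the root, so this map is well defined and continuous. Its image lies in tiles of full views outside $B$. Its composition with $K\to|\mathcal W|$ is homotopic, within simplices, to the map that sends each face to its view. It therefore pulls the covering back to the one defined by $g\bmod q$, which is $\tilde P$. This proves $(*)$.

**Proof of Theorem 2.** Divide all weights by the bound $C\varepsilon$ of Lemma 5. That lemma then gives the Yes case.

In the No case, take a set of simplices of rescaled weight at most $\alpha$. Let $B$ consist of the full views whose tiles contain one of them. Then $\mu(B)\le\alpha C\varepsilon$, which is at most $\gamma$ for small $\varepsilon$. Property $(*)$ gives the required obstructed subcomplex. □

## 7 Conclusion

For every sufficiently large constant $d$, we showed that a constant-factor cost approximation for MVDP requires overbooking $\Omega(\log d/\log\log d)$ unless $\mathrm P=\mathrm{NP}$. Known randomized rounding attains this order. The cause is heterogeneity, since with constantly many platform types the capacities can be met almost exactly [7]. Our proof determines neither the leading constant nor the best factor for small $d$.

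## References

[1] J. Zheng, Z. Zhang, Q. Ma, X. Gao, C. Tian, and G. Chen, "Multi-resource VNF deployment in a heterogeneous cloud," *IEEE Trans. Comput.*, doi:10.1109/TC.2020.3042247.

[2] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, 1993.

[3] D. G. Harris and A. Srinivasan, "The Moser–Tardos framework with partial resampling," *J. ACM*, vol. 66, 2019.

[4] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.

[5] C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM J. Comput.*, vol. 33, 2004.

[6] S. Sandeep, "Almost optimal inapproximability of multidimensional packing problems," in *Proc. FOCS*, 2021.

[7] V. Bonifaci and A. Wiese, "Scheduling unrelated machines of few different types," arXiv:1205.0974, 2012.

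[8] J. Hwang, "An EPTAS for vector scheduling with time intervals," arXiv:2609.33493, 2026.

[9] S. Im, N. Kell, J. Kulkarni, and D. Panigrahi, "Tight bounds for online vector scheduling," *SIAM J. Comput.*, vol. 48, 2019.

[10] N. Ayyadevara, N. Bansal, and M. Prabhu, "On minimizing generalized makespan on unrelated machines," arXiv:2307.13937, 2023.

[11] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[12] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[13] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[14] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.

[15] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

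[16] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. Math.*, vol. 194, 2021.

[17] I. Dinur, O. Regev, and C. Smyth, "The hardness of 3-uniform hypergraph coloring," *Combinatorica*, vol. 25, 2005.

[18] A. Krokhin, J. Opršal, M. Wrochna, and S. Živný, "Topology and adjunction in promise constraint satisfaction," *SIAM J. Comput.*, vol. 52, 2023.

[19] S. Stolz, "The level of real projective spaces," *Comment. Math. Helv.*, vol. 64, 1989.

[20] D. M. Meyer, "Z/p-equivariant maps between lens spaces and spheres," *Math. Ann.*, vol. 312, 1998.

[21] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[22] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," in *Proc. STOC*, 1992.

[23] J.-P. Serre, "Homologie singulière des espaces fibrés," *Ann. Math.*, vol. 54, 1951.

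[24] P. Erdős and L. Lovász, "Problems and results on 3-chromatic hypergraphs and some related questions," in *Infinite and Finite Sets*, 1975.
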